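# Optimal Rates of Convergence for Mixed Derivatives with Rough Main Effects

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a regression function on $[0,1]^d$ and let $T$ be a mixed partial derivative. Suppose that $f$ is a tensor Sobolev function plus a function, of Hölder smoothness $s$, which $T$ annihilates. The design density is only known to lie between two positive constants. Although the second summand does not enter $T(f)$, it can slow the estimation of $T(f)$ by a power of the sample size. The optimal exponent in $L_2$ norm is determined when $T$ involves every variable. For $s\le 1$ it is also determined when $T$ differentiates no variable twice. Up to three regimes occur, one of which is governed by observations lying near the vertices of a box.

**KEYWORDS:** Regression, mixed derivative, interaction, unknown design density, optimal rate of convergence, tensor-product splines.

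## 1. INTRODUCTION.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample with $X\in[0,1]^d$ and $E(Y|X)=f(X)$, and let $T$ be a partial derivative. Stone (1982) found the optimal rate for estimating $T(f)$ under isotropic smoothness. Koo (1992) obtained the rate $n^{-\gamma}$ for a tensor Sobolev space, using least squares tensor splines.

These results require all of $f$ to be smooth, although $T(f)$ depends on only a part of it. If $T=\partial^2/\partial x_1\partial x_2$, for instance, the main effects $g_1(x_1)+g_2(x_2)$ disappear. We ask how rough the annihilated part may be, and what the optimal rate becomes when it is too rough. For independent covariates its smoothness does not matter. Under Koo's condition that the design density is bounded above and below, we show that it does. If $T$ involves all $d$ variables, the exponent $\gamma$ is retained exactly when the smoothness $s$ reaches an explicit threshold, and below that threshold the optimal exponent is proportional to $s$. If $T$ involves only $r<d$ variables, a third regime can appear.

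The closest earlier results concern additive models and treatment effects. Efromovich (2013), van de Geer and Muro (2014) and Wahl (2014) gave sufficient conditions for a rough additive component to be harmless. Gao and Han (2020) used close pairs of observations to remove a rough baseline from a treatment effect; their lower bound lets the regression function depend on the realized covariates. Minimax rates for treatment effects are also studied by Kennedy, Balakrishnan, Robins and Wasserman (2024) and by Hou and Li (2026). Aronow and Lopatto (2026) obtained nearly minimax rates for the error variance under our condition on the design. Here the nuisance consists of $r\ge2$ functions of overlapping sets of $d-1$ variables, and matching a pair of observations removes only one of them.

For the lower bound we interpolate a smooth function, at most sample points, by a function annihilated by $T$. This interpolant depends on the sample and so cannot serve as a parameter. We construct a prior under which it is almost the conditional mean of the nuisance given the covariates. Mixtures that couple two nuisance functions were used by Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), and moment matching by Lepski, Nemirovski and Spokoiny (1999).

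Two estimators are needed. The first fits the nuisance with about $n/\log n$ parameters, following the idea of Wahl (2014). The second takes alternating sums over $2^r$ observations, in the spirit of the tetrad comparisons of Graham (2017). It works at many resolutions, and it learns from the covariates alone the directions in which these sums can be biased.

Section 2 states the results and Section 3 proves them. Three auxiliary lemmas are proved in the Appendix.

## 2. OPTIMAL RATES OF CONVERGENCE.

Let $\mathcal D=[0,1]^d$ and let $p_1,\dots,p_d$ be positive integers. As in Koo (1992), $\mathcal F$ is the set of functions on $\mathcal D$ with
$$\|f\|_2+\sum_{i=1}^d\|\partial^{p_i}f/\partial x_i^{p_i}\|_2<C_1 .$$
Let $T=D^m$, in the sense of distributions. Put $I=\{i:m_i\ge1\}$, $r=|I|$ and
$$A=1-\sum_{i=1}^d\frac{m_i}{p_i},\qquad H=\sum_{i=1}^d\frac1{p_i},\qquad H_0=\sum_{i\notin I}\frac1{p_i}.$$
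We assume $r\ge2$ and $A>0$. Koo's exponent is $\gamma=A/(2+H)$.

Let $0<s\le\min_ip_i$. The norm $\|\cdot\|_{C^s}$ controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of highest order. The model consists of all distributions satisfying the following conditions.

**(i)** *$f=f_0+g$, where $f_0\in\mathcal F$, $T(g)=0$ and $\|g\|_{C^s}\le C_1$.*

**(ii)** *$X$ has a density $w$ on $\mathcal D$ with $C_2^{-1}\le w\le C_2$, where $C_2>1$.*

**(iii)** *$\operatorname{Var}(Y|X)\le C_3$, where $C_3>0$.*

A sequence $\{b_n\}$ is *achievable* if some estimators $\widehat T_n$ satisfy
$$\lim_{c\to\infty}\limsup_n\ \sup\ \Pr\big(\|\widehat T_n-T(f)\|_2\ge cb_n\big)=0,$$
the supremum being over the model. The *optimal exponent* $\gamma_s$ is the supremum of those $b$ for which $\{n^{-b}\}$ is achievable. We write $a_n\sim b_n$ when the ratio stays between two positive constants.

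For an integer $k\ge1$ set
$$\alpha_k=\frac{2^ks}{s(2+H_0)+d2^k-d-k}.$$
Then
$$\alpha_k>\frac s{d-1}\quad\text{if and only if}\quad s(2+H_0)<d+k-2^k. \tag{2.1}$$

**Theorem 1.** *Suppose that $k=r-\lceil s\rceil+1\ge1$. Then*
$$\gamma_s\le A\min\Big\{\frac1{2+H},\ \max\Big(\frac s{d-1},\alpha_k\Big)\Big\}.$$
*This remains true if the errors are normal with known variance.*

*Proof.* Given in Section 3.

For $0<\epsilon<1$ let $N_i$ be the largest power of two not exceeding $\epsilon^{-1/p_i}$. Let $\mathcal T_\epsilon$ be the space of tensor splines of fixed orders $q_i\ge p_i$, with simple knots dividing the $i$-th axis into $N_i$ equal intervals. For a power of two $K$, let $\mathcal N_K$ consist of the tensor splines of the same orders that have $K$ equal intervals on every axis and are annihilated by $T$.

**Theorem 2.** *Let $\epsilon=\max\{n^{-1/(2+H)},(\log n/n)^{s/(d-1)}\}$. Let $K$ be the largest power of two with $K^{d-1}\le cn/\log n$, where $c$ is a sufficiently small constant. If $\widehat f_n$ is the least squares estimator in $\mathcal T_\epsilon+\mathcal N_K$, then $T(\widehat f_n)$ achieves the rate $\epsilon^A$.*

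*Proof.* Given in Section 3.

**Theorem 3.** *Suppose that $m\in\{0,1\}^d$, $s\le1$ and $s(2+H_0)<d+r-2^r$. Then $\{n^{-A\alpha_r}\log n\}$ is achievable.*

*Proof.* Given in Section 3.

**Corollary.** (a) *If $T$ involves every variable, then*
$$\gamma_s=A\min\Big\{\frac1{2+H},\frac s{d-1}\Big\}.$$
*The same formula holds for every $m$ when $s\le1$ and $s(2+H_0)\ge d+r-2^r$.*

(b) *If $m\in\{0,1\}^d$ and $s\le1$, then*
$$\gamma_s=A\min\Big\{\frac1{2+H},\ \max\Big(\frac s{d-1},\alpha_r\Big)\Big\}.$$

*Proof.* For $s\le1$ we have $k=r$, and the assertions follow from (2.1) and the three theorems. Now let $r=d$. Theorem 1 of Koo (1992) states that $n^{-\gamma}$ is a lower rate over $\mathcal F$ for normal errors and uniform design, so $\gamma_s\le\gamma$. Together with Theorem 2, this settles $s\ge(d-1)/2$. If $s<(d-1)/2$, then $k\ge d/2+1$, whence $2^k\ge3k-2\ge d+k$. By (2.1), Theorems 1 and 2 agree. ∎

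**Remark 1.** Take $T=\partial^2/\partial x_1\partial x_2$ and all $p_i=4$. For $d=2$ we get $\gamma_s=\min(s/2,1/5)$. For $d=3$ all three regimes occur:
$$\gamma_s=\begin{cases}8s/(9s+28),& s\le4/9,\\ s/4,&4/9\le s\le8/11,\\ 2/11,& s\ge8/11.\end{cases}$$

**Remark 2.** The loss comes from dependence among the covariates. Suppose that $w$ is a product density, and put $\epsilon=n^{-1/(2+H)}$. The $L_2(w)$ projection $P_w$ onto $\mathcal T_\epsilon$ is a tensor product whose $i$-th factor fixes polynomials of degree below $m_i$. Hence $T(P_wg)=0$. The least squares estimator in $\mathcal T_\epsilon$ is within $O_P(\epsilon)$ of $P_wf$, so Lemma 3.4 below gives the rate $n^{-\gamma}$ for every $s$. In contrast, the densities used to prove Theorem 1 converge uniformly to $1$.

**Remark 3.** The Corollary determines exponents, and leaves factors $n^{o(1)}$ undetermined. If $r<d$ and either $s>1$ or some $m_i\ge2$, our bounds need not coincide. The estimators use $p$, $s$ and $C_2$.

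## 3. PROOF

Constants $c,C$, and quantities called bounded, do not depend on $n$ or on the unknown distribution. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm of a matrix.

**Matrix inequalities** [Tropp (2012)]. Let $S$ be a sum of independent symmetric $D\times D$ matrices, each of norm at most $R$. If the summands are nonnegative definite and $\mu=\lambda_{\min}(ES)$, then $\Pr(\lambda_{\min}(S)\le\mu/2)\le De^{-\mu/(8R)}$. If they are centered, then $\Pr(\|S\|\ge t)\le2D\exp\{-t^2/(2\|ES^2\|+2Rt/3)\}$.

**Definition.** Consider a grid of congruent cubic cells. An *$i$-tube* is a full row of cells in direction $i$. Let $I'\subset I$ have $k$ elements. A *$k$-cycle* in the directions $I'$ is a nonempty finite set of cells, agreeing in the coordinates outside $I'$, such that no $i$-tube with $i\in I'$ contains exactly one of them.

**Lemma 3.1.** *Draw a sample of size $n$, or of Poisson size with mean $O(n)$, from a bounded density on $\mathcal D$. Suppose that $\rho=n/K^{d-1}\le1$, and fix $Q$.*

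(a) *Join two points when at least $d-1$ of their coordinates differ by at most $1/K$. The probability of a connected component with more than $Q$ points is $O(n\rho^Q)$.*

(b) *In a grid of mesh at most $1/K$, the expected number of $k$-cycles with at most $Q$ cells, all occupied, is $O(K^{d+k-2^k}\rho^{2^k})$.*

*Proof.* Given in the Appendix.

**Proof of Theorem 1.** We already know that $\gamma_s\le\gamma$. Fix $\delta>0$ and $\kappa$ with $s\kappa>\max\{s/(d-1),\alpha_k\}$. It suffices to prove $\gamma_s\le As\kappa+\delta$. For $K\sim n^\kappa$,
$$\rho=n/K^{d-1}=O(n^{-c}),\qquad K^{d+k-2^k}\rho^{2^k}=o(K^{s(2+H_0)}). \tag{3.1}$$
Fix $Q$ with $n\rho^Q\to0$. Put $L=\lceil6/\delta\rceil$ and $G=dQ(L+1)+1$. Choose integers $K\sim n^\kappa$ and $\Lambda\sim n^{\delta/(3s)}$, both congruent to $1$ modulo $G$, and set $K_l=K\Lambda^l$.

For $1\le t\le G$ and $0\le l\le L$, the grid $(t,l)$ cuts every axis at the points $t/G+\mathbb Z/K_l$. For fixed $t$ these grids are nested. For fixed $l$, cut points with different $t$ are at least $1/(GK_l)$ apart.

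Each triple $\pi=(t,l,i)$ with $i\in I$ defines a partition into $i$-tubes. Write $x\equiv_\pi x'$ if $x$ and $x'$ share a tube, and let $\mathbf A_\pi$ be the matrix with entries $1\{X_e\equiv_\pi X_{e'}\}$. These relations together divide the sample into connected *components*. A component with at most $Q$ points is *bad* if it occupies all cells of a $k$-cycle in one of the grids, and *good* otherwise.

In this proof, take integers $N_j\sim K^{s/p_j}$ with $N_j\le K/(4Q)$, and put
$$\phi(x)=\prod_{i\in I}\sin(2\pi N_ix_i).$$

A *pattern* is a tree with vertices $1,\dots,j$, a bounded nonrandom function $v_h$ at each vertex $h$, and a tube partition $\pi(h,h')$ on each edge. Its statistic is the vector
$$u_e=\sum_{e_1=e;\ e_2,\dots,e_j}\ \prod_hv_h(X_{e_h})\prod_{\text{edges }hh'}1\{X_{e_h}\equiv_{\pi(h,h')}X_{e_{h'}}\},$$
where indices may repeat. Call a vector *local* if it is the sum of the statistics of boundedly many patterns of bounded size. Local vectors are closed under entrywise products, by identifying roots. They are closed under multiplication by $\mathbf A_\pi$, by adding a new root.

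**Lemma 3.2.** *There are boundedly many functions*
$$\bar g_\nu(x)=\psi_\nu(x)\sum_{e:\,X_e\equiv_{\pi_\nu}x}u^\nu_e$$
*such that $\sum_\nu\bar g_\nu(X_e)=\phi(X_e)+O(n^{-2})$ on every good component. Here $u^\nu$ is the statistic of a pattern of bounded size. If $\pi_\nu=(t,l,i)$, the nonrandom function $\psi_\nu$ does not depend on $x_i$, vanishes near the boundaries between tubes, and satisfies*
$$|D^\beta\psi_\nu|\le C\Lambda^{(1-l)s}K_l^{|\beta|},\qquad|\beta|\le\lceil s\rceil. \tag{3.2}$$

*Proof.* Say that a point *spoils* $t$ if, for some $l$, one of its coordinates is within $1/(3GK_l)$ of a cut point of the grid $(t,l)$. A good component spoils at most $dQ(L+1)<G$ values of $t$.

Let $y^t_e$ indicate that $X_e$ spoils $t$. On a good component the entries of $(\sum_\pi\mathbf A_\pi)^Qy^t$ are bounded integers, and they vanish exactly when no point of the component spoils $t$. By polynomial interpolation there is therefore a local vector $\chi^t$ which, on good components, indicates that $t$ is the first unspoiled value.

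On each cell of the grid $(t,l)$, let $\phi_{t,l}$ be the Taylor polynomial of $\phi$ of degree $\lceil s\rceil-1$ at the center. Since $N_i\le K$, we have $|\phi-\phi_{t,l}|\le C\Lambda^{-ls}$. Put $\phi_{t,-1}=0$ and $\xi=K_l(x-\text{center})$. Then
$$\phi_{t,l}-\phi_{t,l-1}=\Lambda^{(1-l)s}\sum_{|\beta|<s}v_{t,l,\beta}\,\xi^\beta,$$
with bounded coefficients that are constant on cells. For each $\beta$ choose a $k$-element set $I_\beta\subset I$ on which $\beta$ vanishes.

Fix $t,l,\beta$, and restrict $\mathbf K=\sum_{i\in I_\beta}\mathbf A_{(t,l,i)}$ to a good component. A vector in its kernel has sum zero on every $i$-tube with $i\in I_\beta$. Its sums over cells must then vanish, since otherwise their support would contain a $k$-cycle. Hence $\mathbf v=(v_{t,l,\beta}(X_e))_e$ lies in the range of $\mathbf K$.

Only finitely many restricted matrices $\mathbf K$ are possible. So a fixed polynomial $\wp$ satisfies $\lambda\wp(\lambda)=1$ at all their nonzero eigenvalues, and $\mathbf K\wp(\mathbf K)\mathbf v=\mathbf v$ on good components.

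Let $\vartheta$ be smooth, equal to $1$ on $[-\frac12+\frac1{3G},\frac12-\frac1{3G}]$, and zero near $\pm\frac12$. For each $t,l,\beta$ and $i\in I_\beta$, use
$$\pi=(t,l,i),\qquad\psi=\Lambda^{(1-l)s}\xi^\beta\prod_{j\ne i}\vartheta(\xi_j),\qquad u=\chi^t\cdot\wp(\mathbf K)\mathbf v .$$
At the points of a good component, the resulting functions add up to $\phi_{t,L}$, with $t$ the first unspoiled value. The error is $O(\Lambda^{-Ls})=O(n^{-2})$. Splitting each $u$ into pattern statistics finishes the proof. ∎

The next lemma removes the dependence of the interpolant on the sample.

**Lemma 3.3.** *Fix a sufficiently large integer $U$. There is a random pair $(w,g)$ with the following properties. The density satisfies $\|w-1\|_\infty=O(n^{-c})$. The function $g$ is a sum of boundedly many terms $a\psi_\nu\zeta$, where $|a|\le Cn^{\delta/3}$ and $\zeta=\pm1$ is constant on the tubes of $\pi_\nu$. If $X_1,\dots,X_n$ are drawn from $w$, then, conditionally on these points:*

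(a) *the vectors $(g(X_e))_{e\in\mathcal C}$ of different components $\mathcal C$ are independent;*

(b) *on a good component, $g(X_e)$ has mean $\phi(X_e)+O(n^{-2})$;*

(c) *all joint cumulants of the $g(X_e)$ of odd order between $3$ and $U$ vanish.*

*Proof.* Fix $\nu$ and let its pattern have $j=j_\nu$ vertices. Attach a vertex $0$ to the root by an edge carrying $\pi_\nu$, and put $v_0=\psi_\nu$. For each edge $\mathsf e$, let $\zeta_{\mathsf e}(x)$ take independent fair signs on the tubes of its partition, independently for different edges. Set
$$V_h(x)=v_h(x)\prod_{\mathsf e\ni h}\zeta_{\mathsf e}(x),\qquad V=V_1+\dots+V_j .$$
Write $E_0$ for expectation over these signs. Let $x$ be a point of a good component $\mathcal C$, and put $W=\sum_{e\in\mathcal C}V(X_e)$.

Expand $V_0(x)W^b$. Reversing all signs of one edge shows that a term has mean zero unless the two ends of that edge occur with multiplicities of equal parity. Vertex $0$ occurs once and the tree is connected, so all multiplicities must be odd. It follows that $E_0V_0(x)W^b=0$ for $b<j$, and $E_0V_0(x)W^j=j!\,\bar g_\nu(x)$. Since $W$ is bounded, for $\theta$ in a fixed complex disc we have
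$$\frac{E_0V_0(x)e^{\theta W}}{E_0e^{\theta W}}=\theta^j\bar g_\nu(x)+\sum_{b>j}c_b\theta^b,\qquad|c_b|\le C^b\Lambda^s. \tag{3.3}$$

By solving a Vandermonde system, choose $y_{\nu,1},\dots,y_{\nu,U+1}$ with
$$\sum_qy_{\nu,q}\,q^b=1\{b=j_\nu\},\qquad0\le b\le U.$$
Also choose finitely many reals $\mu_\iota$ with sum $1$ and with $\sum_\iota\mu_\iota^b=0$ for odd $b$, $3\le b\le U$. To obtain them, take the triple $(1,1,-2^{1/b})$ for each such $b$, form all products of one entry from each triple, and normalize. This device is familiar from Yoshida (1990).

Put $\eta=n^{-\delta/(3\max j_\nu)}$. Take a separate copy of the signs for each $(\nu,q,\iota)$ and define
$$g=\sum_{\nu,q,\iota}\mu_\iota y_{\nu,q}\,\eta^{-j_\nu}V_0^{\nu,q,\iota},\qquad\tilde w=\exp\Big(\sum_{\nu,q,\iota}q\eta V^{\nu,q,\iota}\Big),\qquad w=\frac{\tilde w}{\int\tilde w}.$$
Then $\|w-1\|_\infty=O(\eta)$. Give each configuration of signs a prior probability proportional to $(\int\tilde w)^n$.

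The conditional probability of a configuration given the sample is now proportional to $\prod_e\tilde w(X_e)$. This product factors over copies and over components, which gives (a). The copy $(\nu,q,\iota)$ is tilted by $e^{q\eta W}$. By (3.3), the conditional mean of $g(x)$ is
$$\sum_\nu\bar g_\nu(x)+O(n^{2\delta/3}\eta^{U+1}),$$
which gives (b) for large $U$. For fixed $(\nu,q)$ the copies are conditionally independent and identically distributed. Their contribution to a cumulant of order $b$ therefore has the factor $\sum_\iota\mu_\iota^b$, which gives (c). ∎

We return to the theorem. Take $U$ so large that also $K^{-sU}\le n^{-2}$. Let $z=(x_j)_{j\notin I}$, and divide its range into $J_0=\prod_{j\notin I}N_j\sim K^{sH_0}$ boxes with sides $1/N_j$. Let $\varphi_v(z)$ be a fixed smooth bump of height one, rescaled to the middle half of box $v$. If $r=d$, there is just one function $\varphi_v=1$. For $\tau\in\{-1,1\}^{J_0}$ put
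$$f_\tau=K^{-s}n^{-\delta}\sum_v\tau_v\varphi_v(z)\,(\phi-g).$$

The part containing $\phi$ has tensor Sobolev norm $O(n^{-\delta})$. By (3.2), the part containing $g$ has $C^s$ norm $O(n^{-\delta/3})$. It is annihilated by $T$, because each of its terms is free of some $x_i$ with $i\in I$. Thus Conditions (i) and (ii) hold for large $n$, and $\|f_\tau\|_\infty\le K^{-s}$.

Let $\mathsf P_\tau$ be the law of the data with normal errors, averaged over $(w,g)$. The law of the covariates does not depend on $\tau$. By Lemma 3.1(a), with probability tending to one all components have at most $Q$ points. Each component then meets the support of at most one $\varphi_v$. Condition on such covariates. Reversing $\tau_v$ changes the random vector $Z=(f_\tau(X_e))_{e\in\mathcal C}$ into $-Z$ on components meeting that support, and leaves the others unchanged.

On a good component, all moments of $Z$ of odd order at most $U$ are $O(n^{-2})$. Indeed, every term in their cumulant expansion contains a cumulant of odd order. Expand the normal density of the responses in $Z$ to order $U$. Its derivatives are integrable, so the two laws on this component differ in total variation by $O(n^{-2}+K^{-s(U+1)})$. All good components together contribute $O(1/n)$.

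On a bad component, the Kullback–Leibler information is $O(K^{-2s})$ by convexity. Pinsker's inequality, Jensen's inequality and Lemma 3.1(b) now bound the total variation caused by reversing $\tau_v$, averaged over $v$, by
$$o(1)+C\big(K^{-2s}J_0^{-1}K^{d+k-2^k}\rho^{2^k}\big)^{1/2}.$$
This tends to zero by (3.1).

Consequently, for uniformly distributed $\tau$, every estimator of $\tau$ has an expected fraction of errors at least $1/2-o(1)$. That fraction is at least $1/4$ with probability at least $1/3-o(1)$. Finally,
$$T(f_\tau)=K^{-s}n^{-\delta}\sum_v\tau_v\varphi_v\,T(\phi)$$
is a sum of orthogonal terms, each of squared norm $\sim K^{-2sA}n^{-2\delta}/J_0$. Estimate $\tau$ by the signs of the corresponding coefficients of $\widehat T_n$. We conclude that $\|\widehat T_n-T(f_\tau)\|_2\ge cn^{-As\kappa-\delta}$ with probability at least $1/3-o(1)$ under the prior. ∎

For the upper bounds, $N_i$ is as in Section 2, and $J=N_1\cdots N_d$. Let $P=P_\epsilon$ be the $L_2(dx)$ projection onto $\mathcal T_\epsilon$. Let $\Pi_i$ be the projection, in the variable $x_i$, onto polynomials of degree below $m_i$, and put $\Pi=\prod_{i\in I}(1-\Pi_i)$.

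Then $\Pi$ commutes with $P$, and $T\Pi=T$. The range of $\Pi$ is the closed span of the functions $T(\psi)$, where $\psi$ is a product of univariate test functions. Hence $T(g)=0$ if and only if $\Pi g=0$.

**Lemma 3.4.** *Under Condition (i), every $u\in L_2$ satisfies*
$$\|T(Pu)-T(f)\|_2\le C\epsilon^{A-1}\big(\epsilon+\|\Pi P(u-f)\|_2\big).$$

*Proof.* Univariate splines of order at least $p$ on $N$ equal intervals approximate a function $h$ in $L_2$ within $CN^{-p}\|h^{(p)}\|_2$; see Chapter 6 of Schumaker (1981). Applying this in each variable gives $\|f_0-Pf_0\|_2\le C\epsilon$. Markov's inequality gives $\|T(h)\|_2\le C\epsilon^{A-1}\|h\|_2$ on $\mathcal T_\epsilon$. Summing over the nested spaces $\mathcal T_{\epsilon2^{-j}}$, we obtain $\|T(f_0)-T(Pf_0)\|_2\le C\epsilon^A$. Finally $T(f)=T(f_0)$ and $T(Pu)-T(Pf_0)=T(\Pi P(u-f))$. ∎

**Proof of Theorem 2.** On each axis, the polynomials of degree below $m_i$ and the two spline spaces form a chain. Choose orthonormal bases adapted to these chains. Both $\mathcal T_\epsilon$ and $\mathcal N_K$ are then spanned by subsets of the product basis. Thus $\mathcal T_\epsilon+\mathcal N_K$ has an orthonormal basis whose squares add up, at every point, to at most $C(J+K^{d-1})$.

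Since $J=o(n/\log n)$, the first matrix inequality shows that the least eigenvalue of the empirical Gram matrix exceeds $1/(2C_2)$ with probability tending to one. Work on this event.

The projection of $g$ onto the tensor splines with $K$ intervals lies in $\mathcal N_K$ and is within $CK^{-s}$ of $g$. So some $f^*\in\mathcal T_\epsilon+\mathcal N_K$ has $\|f-f^*\|_2\le C\epsilon$. The function $\widehat f_n-f^*$ is the sum of the least squares fits to $f-f^*$ and to the errors.

The first fit is bounded in $L_2$ by a constant times the empirical norm of $f-f^*$, which is $O_P(\epsilon)$. Given the covariates, the coefficients of the second have mean zero and covariance at most $C/n$ times the identity. Its image under $P$ therefore has mean square at most $CJ/n\le C\epsilon^2$. Hence $\|P(\widehat f_n-f)\|_2=O_P(\epsilon)$ uniformly. Since $T(\widehat f_n)=T(P\widehat f_n)$, Lemma 3.4 applies. ∎

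**Proof of Theorem 3.** Put $\epsilon=n^{-\alpha_r}$, and let $K$ be the largest power of two not exceeding $\epsilon^{-1/s}$. Set
$$N=\prod_{i\in I}N_i,\qquad J_0=J/N,\qquad\rho=n/K^{d-1},\qquad M=K^{d+r-2^r}\rho^{2^r}.$$
Then
$$\rho=O(n^{-c}),\qquad M\sim J_0\epsilon^{-2},\qquad N\epsilon\sim\epsilon^A,\qquad N_j\le K,\qquad N\le CK.$$
Redefine the resolution levels by
$$K_l=2^{-l}K,\qquad M_l=2^{l(d+r-2)}M,\qquad\lambda_l=2^{-2sl},\qquad0\le l\le L,$$
where $L$ is the first index with $M_L\ge NM$. The hypothesis gives $d+r-2>2^r-2+2s\ge2sr$. Therefore
$$\lambda_l^{-r}\le M_l/M\le CN,\qquad K_l^{-2s}\lambda_l\sim\epsilon^2. \tag{3.4}$$

Divide $\mathcal D$ into $J$ boxes with sides $1/N_j$, indexed by $a=(a_1,\dots,a_d)$. Let $B(x)$ be an orthonormal basis of the piecewise polynomials of degree below $p_j$ in $x_j$, each element supported in one box. Then $|B(x)|^2\le CJ$. We identify these functions with their coefficient vectors, and let $\mathcal U$ be the range of $\Pi$ among them. Since $\Pi f=\Pi f_0$, there is a bounded $\beta\in\mathcal U$ with $\|\Pi f-\beta^TB\|_2\le C\epsilon$. By Lemma 3.4 it suffices to estimate $\beta$ with error $O_P(\epsilon\log n)$.

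Let $\Omega=\{0,1\}^I$. For $i\in I$, let $\mathcal A_{i,l}$ be the set of arrays $(x^\omega)_{\omega\in\Omega}$ in $\mathcal D$ with the following property. Whenever $j\notin I$ or $\omega_j=\omega'_j$, the numbers $x_j^\omega$ and $x_j^{\omega'}$ share a dyadic interval of length $1/K_l$; if in addition $\omega_i=\omega_i'$, they share one of length $1/K$. Such an array lies near the vertices of a box. Each of its two faces $\omega_i=0,1$ is aligned at resolution $K$, and the faces are matched at resolution $K_l$.

Write $\mathbb E_{i,l}$ for expectation under the uniform law on $\mathcal A_{i,l}$, with responses drawn from their conditional laws. Each $x^\omega$ is then uniform on $\mathcal D$. Put
$$\Delta h=\sum_\omega(-1)^{\sum_j\omega_j}h(x^\omega),\qquad\mathbf w=\prod_\omega w(x^\omega).$$

Up to an event of vanishing probability, the data provide any fixed number of independent Poisson samples of mean size $n_0\sim n$. Assign one such sample to each $\omega$. For a function $\Phi$ of an array and its responses, let $\widehat E_{i,l}\Phi$ be its sum over all observed arrays in $\mathcal A_{i,l}$, divided by $n_0^{2^r}\operatorname{vol}(\mathcal A_{i,l})$.

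**Lemma 3.5.** *The statistic $\widehat E_{i,l}\Phi$ has mean $\mathbb E_{i,l}(\Phi\mathbf w)$ and total variance at most $C\,\mathbb E_{i,l}|\Phi|^2/M_l$.*

*Proof.* Given in the Appendix.

With $e_i$ the $i$-th unit vector in $\Omega$, define
$$\Gamma_{i,l}=\mathbb E_{i,l}(\Delta B\,\Delta B^T\mathbf w),\qquad\Sigma_i=\mathbb E_{i,0}\big(B(x^0)B(x^{e_i})^T\mathbf w\big).$$
Both have bounded norm. A function $u\in\mathcal U$ integrates to zero in each $x_j$ with $j\in I$. Two different vertices have independent $j$-th coordinates for some such $j$. Hence the variables $u(x^\omega)$ are orthogonal under $\mathbb E_{i,l}$, and
$$u^T\Gamma_{i,l}u\ge c|u|^2,\qquad u\in\mathcal U. \tag{3.5}$$

The matrix $\Sigma_i$ depends only on the design, but it controls the bias of the alternating sums.

**Lemma 3.6.** *The matrix $\Sigma_i$ is nonnegative definite. With $R=f-\beta^TB$, we have $\mathbb E_{i,l}(\Delta R)^2\le CK_l^{-2s}$, and for every vector $v$,*
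$$|v^T\mathbb E_{i,l}(\Delta B\,\Delta R\,\mathbf w)|\le C\epsilon|v|+CK_l^{-s}(v^T\Sigma_iv)^{1/2}.$$

*Proof.* Let $\mathsf C_l$ denote averaging over cells of side $1/K_l$. The set $\mathcal F$ is bounded in $W_2^1$, so Condition (i) and Poincaré's inequality give $\|f-\mathsf C_lf\|_2\le CK_l^{-s}$. Write
$$f-\Pi f=\sum_{j\in I}g_j,\qquad g_j=\Pi_j\prod_{j'\in I,\,j'<j}(1-\Pi_{j'})f .$$
Each $g_j$ is free of $x_j$. It satisfies the same approximation bound as $f$, because the projections commute. On $\mathcal A_{i,l}$ we have $\Delta\mathsf C_0g_j=0$ for $j\ne i$, and $\Delta\mathsf C_lg_i=0$. Thus $\Delta R$ equals $\Delta(\mathsf C_0-\mathsf C_l)g_i$ up to a term of root mean square $O(\epsilon)$. This proves the bound on $\mathbb E_{i,l}(\Delta R)^2$.

The *label* $\ell$ of a face records the intervals of length $1/K$ containing all its coordinates other than the $i$-th. Given their labels, the two faces are independent. The joint law of one face and its label does not depend on $l$. Put
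$$\mu(\ell)=\mathbb E\Big(B(x^0)\prod_{\omega:\,\omega_i=0}w(x^\omega)\ \Big|\ \ell\Big).$$
For $l=0$ the two labels coincide, so $\Sigma_i=\mathbb E\mu\mu^T$.

The variable $\Delta(\mathsf C_0-\mathsf C_l)g_i$ depends only on the two labels. Condition on them and apply the Cauchy–Schwarz inequality. The contribution of the term $B(x^0)$ of $\Delta B$ is at most $CK_l^{-s}\{\mathbb E(v^T\mu)^2\}^{1/2}$. The other vertices give the same bound by symmetry. ∎

Split vectors and matrices into blocks according to the boxes. The $(a,a')$ block of $\mathbb E_{i,l}(B(x^\omega)B(x^{\omega'})^T\mathbf w)$ has norm at most $C\pi_{aa'}$, where
$$\pi_{aa'}=J\,\mathbb E_{i,l}1\{x^\omega\in a,\ x^{\omega'}\in a'\}. \tag{3.6}$$
The matrix $(\pi_{aa'})$ is a tensor product of $d$ doubly stochastic matrices. In particular, $\Sigma_i$ is *$i$-flat*, by which we mean that it is nonnegative definite, connects only boxes in the same row in direction $i$, and has diagonal blocks of norm at most $C/N_i$.

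**Lemma 3.7.** *From boundedly many pilot samples one can construct matrices $\widetilde\Gamma_{i,l}$ and $i$-flat matrices $\widetilde\Sigma_i$ such that, with probability tending to one uniformly,*
$$\|\widetilde\Gamma_{i,l}-\Gamma_{i,l}\|\le C\epsilon^{A/2},\qquad\|\widetilde\Sigma_i-\Sigma_i\|\le\lambda_L\qquad\text{for all }i,l.$$

*Proof.* Given in the Appendix.

Condition on pilot samples satisfying these bounds. Put $F_{i,0}=0$. For $l\ge1$, let $F_{i,l}$ project onto the eigenvectors of $\widetilde\Sigma_i$ with eigenvalues above $\lambda_l$. Lemma 3.6 and (3.4) give
$$|(1-F_{i,l})\,\mathbb E_{i,l}(\Delta B\,\Delta R\,\mathbf w)|\le C\epsilon. \tag{3.7}$$
Each projection $1-F_{i,l}$ may discard many equations. The next lemma shows that the $r$ directions together leave few parameters undetermined.

**Lemma 3.8.** *There is $c_0>0$ such that, for large $n$, the operator*
$$\mathbf G_l=\sum_{i\in I}\Pi\widetilde\Gamma_{i,l}^T(1-F_{i,l})\widetilde\Gamma_{i,l}\Pi$$
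*on $\mathcal U$ has at most $CJ_0\lambda_l^{-r}$ eigenvalues below $c_0$, and none if $l=0$.*

*Proof.* The case $l=0$ follows from (3.5). Fix $l\ge1$ and drop it from the notation. For $S\subset I$ define
$$\|u\|_S=\Big(\prod_{j\in S}N_j\Big)^{1/2}\sum_{(a_j)_{j\notin S}}\Big(\sum_{(a_j)_{j\in S}}|u_a|^2\Big)^{1/2}.$$
These norms are invariant under permutations along each axis. A doubly stochastic matrix is an average of permutation matrices, so (3.6) shows that $\Gamma_i$ is bounded in each of these norms. The same argument applies to $\Pi$.

If $u$ is supported in one box, flatness gives
$$|F_iu|^2\le u^T\widetilde\Sigma_iu/\lambda\le C|u|^2/(N_i\lambda).$$
Moreover, $F_i$ acts separately on the rows in direction $i$. Split a general $u$ according to $a_i$. Use the triangle inequality over $a_i$, and orthogonality over $(a_j)_{j\in S}$. This yields
$$\|F_iu\|_{S\cup\{i\}}\le C\lambda^{-1/2}\|u\|_S,\qquad i\notin S. \tag{3.8}$$

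By (3.5), the spectra of the operators $\Pi\Gamma_i\Pi$ on $\mathcal U$ lie in a fixed interval $[c,C]$. Given $0<\theta<1$, choose a polynomial $\wp$ with $|1-t\wp(t)|\le\theta$ on this interval. Put
$$Z_i=\wp(\Pi\Gamma_i\Pi)\,\Pi F_i\Gamma_i\Pi,\qquad Z=\prod_{i\in I}Z_i,$$
the product being taken in any fixed order. With constants independent of $\theta$, we have $\|Z_i\|\le C$ and
$$|u-Z_iu|\le\theta|u|+C|(1-F_i)\Gamma_iu|,\qquad u\in\mathcal U.$$
Telescoping the product, and fixing $\theta$ small, gives
$$\tfrac12|u|\le|Zu|+C\sum_i|(1-F_i)\Gamma_iu|. \tag{3.9}$$

Each $F_i$ occurs once in $Z$. Hence (3.8) gives $\|Zu\|_I\le C\lambda^{-r/2}\|u\|_\emptyset$. Since $|v|\le N^{-1/2}\|v\|_I$, every column of $Z$ has squared length at most $C\lambda^{-r}/N$. The squared Hilbert–Schmidt norm of $Z$ is therefore at most $CJ_0\lambda^{-r}$.

It follows that $|Zu|\le|u|/4$ on a subspace of $\mathcal U$ of codimension at most $CJ_0\lambda^{-r}$. On that subspace, (3.9) and Lemma 3.7 give $u^T\mathbf G u\ge c_0|u|^2$. ∎

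Let $\mathcal V_l\subset\mathcal U$ be spanned by the eigenvectors of $\mathbf G_l$ with eigenvalues below $c_0$. Let $\mathbf G_l^-$ be the inverse of $\mathbf G_l$ on $\mathcal U\ominus\mathcal V_l$, extended by zero. Put $\mathcal W_l=\mathcal V_0+\dots+\mathcal V_l$ for $l\le L$, and $\mathcal W_{L+1}=\mathcal U$. Let $O_l$ project onto $\mathcal W_{l+1}\ominus\mathcal W_l$.

Since $\mathcal W_0=0$, the $O_l$ add up to the identity on $\mathcal U$. By Lemma 3.8, (3.4) and $M_L\ge NM$,
$$\operatorname{rank}O_l\le CJ_0M_l/M\le C\epsilon^2M_l. \tag{3.10}$$
The operators
$$\mathcal L_{i,l}=O_l\mathbf G_l^-\Pi\widetilde\Gamma_{i,l}^T(1-F_{i,l})$$
are bounded, and $\sum_{i,l}\mathcal L_{i,l}\widetilde\Gamma_{i,l}$ is the identity on $\mathcal U$.

Given $b\in\mathcal U$, use fresh samples to form
$$b'=b+\sum_{i,l}\mathcal L_{i,l}\,\widehat E_{i,l}\{\Delta B\,(\Delta Y-b^T\Delta B)\}.$$
Write $\xi=Y-f(X)$ and $\widehat\Gamma_{i,l}=\widehat E_{i,l}(\Delta B\,\Delta B^T)$. Then
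$$b'-\beta=\sum_{i,l}\mathcal L_{i,l}\Big\{(\widehat\Gamma_{i,l}-\widetilde\Gamma_{i,l})(\beta-b)+\widehat E_{i,l}(\Delta B\,\Delta R)+\widehat E_{i,l}(\Delta B\,\Delta\xi)\Big\}.$$
For fixed $(i,l)$, we bound the three terms, including the factor $\mathcal L_{i,l}$, by Lemma 3.5.

The first has mean square at most $C(\epsilon^A+J/M_l)|b-\beta|^2\le C\epsilon^A|b-\beta|^2$. The second has mean $O(\epsilon)$ by (3.7), and variance at most $CJK_l^{-2s}/M_l\le C\epsilon^2$. The third has mean zero, and variance at most $C\operatorname{rank}(O_l)/M_l\le C\epsilon^2$ by (3.10). Since $L=O(\log n)$,
$$\{E(|b'-\beta|^2\mid b)\}^{1/2}\le C\log n\,\big(\epsilon^{A/2}|b-\beta|+\epsilon\big).$$
Starting from $b=0$, a fixed number of such steps produces $\widehat\beta$ with root mean square error $O(\epsilon\log n)$. By Lemma 3.4, $T(P(\widehat\beta^TB))$ achieves the rate $\epsilon^A\log n$. ∎

## APPENDIX

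**Proof of Lemma 3.1.** (a) A component with more than $Q$ points contains a tree on $Q+1$ points. The set of locations joined to a given point has volume $O(K^{1-d})$. The expected number of such trees is therefore $O(n\rho^Q)$.

(b) Every $k$-cycle has at least $2^k$ cells. Indeed, it has at least two nonempty sections perpendicular to any of its directions, and these are $(k-1)$-cycles, a single cell counting as a $0$-cycle.

Consider a cycle with $v$ cells, and let $h$ be the total number of coordinate intervals that it uses in its $k$ directions. Each nonempty section has at least $2^{k-1}$ cells, so $h\le kv/2^{k-1}$. Since $k\le2^{k-1}$ and $v\ge2^k$, it follows that $v-h\ge2^k-2k$.

Let the mesh be $1/K'$ and put $\rho'=n/K'^{\,d-1}\le1$. There are $O(K'^{\,d-k+h})$ cycles with given $v\le Q$ and $h$. Each is fully occupied with probability $O((\rho'/K')^v)$. The expected number is thus at most
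$$CK'^{\,d+k-2^k}\rho'^{\,2^k}=Cn^{2^k}K'^{\,d+k-d2^k},$$
which is largest at $K'=K$. ∎

**Proof of Lemma 3.5.** The mean follows from the Poisson intensities. For nonempty $\Omega'\subset\Omega$, let $\mathcal A'$ be the projection of $\mathcal A_{i,l}$ onto the vertices in $\Omega'$. The uniform law on $\mathcal A_{i,l}$ projects to the uniform law on $\mathcal A'$. Classify pairs of arrays by the set $\Omega'$ of observations they share. Jensen's inequality then bounds the variance by
$$C\,\mathbb E_{i,l}|\Phi|^2\sum_{\Omega'\ne\emptyset}\{n^{|\Omega'|}\operatorname{vol}(\mathcal A')\}^{-1}.$$

For $\Omega'=\Omega$ the volume is $2^{l(d+r-2)}K^{d+r-d2^r}$, so the quantity in braces is $M_l$. Suppose that $\Omega'$ is a proper subset with $v$ elements, on which exactly $h$ of the coordinates $\omega_j$ are nonconstant. The volume is smallest at $l=0$, so the quantity in braces is at least $K^{d+h-v}\rho^v$. We have $v\le2^h$, and $v\le2^r-1$. Since $r\ge2$, these give $v-h\le2^r-r-1$. Hence the quantity is at least $KM\ge cM_l$. ∎

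**Proof of Lemma 3.7.** Estimate separately the matrices $\mathbb E_{i,l}(B(x^\omega)B(x^{\omega'})^T\mathbf w)$ that make up $\Gamma_{i,l}$. A nonzero number $\pi_{aa'}$ in (3.6) is at least $N^{-1}2^{-l(d-r)}$. By Lemma 3.5, an entry in block $(a,a')$ is estimated with variance at most
$$CJ\pi_{aa'}/M_l\le C(JN/M)\,\pi_{aa'}^2\le C\epsilon^{2A}\pi_{aa'}^2 .$$
Its error exceeds $\epsilon^{A/2}\pi_{aa'}$ with probability $O(\epsilon^A)$. Take entrywise medians of a sufficiently large fixed number of independent copies. With probability tending to one, all errors are then at most $\epsilon^{A/2}\pi_{aa'}$. Since $(\pi_{aa'})$ is doubly stochastic, the first bound follows.

Let $\widehat\Sigma_i$ be the symmetric part of $\widehat E_{i,0}(B(x^0)B(x^{e_i})^T)$. Each array in $\mathcal A_{i,0}$ lies over a single cell of side $1/K$ in the variables $(x_j)_{j\notin I}$. Different such cells contribute independently.

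The expected number of arrays over one cell is at most $CM/K^{d-r}\le C\rho$. So the probability of $Q$ disjoint arrays there is at most $(C\rho)^Q$. Each array also lies within one component of Lemma 3.1(a). Hence every cell carries a bounded number of arrays, except with probability smaller than any prescribed power of $1/n$. Discard the cells that exceed this bound. By the Cauchy–Schwarz inequality, the bound can be chosen so that the first two moments of $\widehat\Sigma_i$ change by $O(n^{-10})$.

Each remaining cell contributes a matrix of norm at most $CJ/M$. Lemma 3.5 gives $E|(\widehat\Sigma_i-\Sigma_i)v|^2\le CJ|v|^2/M$ for every $v$. By the second matrix inequality, with probability tending to one,
$$\|\widehat\Sigma_i-\Sigma_i\|\le C(J\log n/M)^{1/2}\le C\epsilon(N\log n)^{1/2}=o(N^{-1/2}).$$
By (3.4) and $r\ge2$, this is $o(\lambda_L)$. Let $\widetilde\Sigma_i$ be an $i$-flat matrix nearest to $\widehat\Sigma_i$ in operator norm. This at most doubles the error. ∎
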